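\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A short proof of the closed-form updates for square root principal component pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Li and Zhang solve the square root principal component pursuit (SRPCP) model by an alternating minimization (AltMin) algorithm with closed-form steps. Their main theorem, on which all these steps rest, gives the minimizer of $\|s-a\|_2+\tau\|s\|_1$. It uses a threshold that is selected from a finite list by a two-sided test. In this paper, we prove the full theorem by a short argument: the selected threshold is simply the smallest number in the list. One termwise inequality shows both that the test has a solution and that it has only one, and optimality follows from the Cauchy--Schwarz inequality. The proof uses no subdifferentials, limits or intermediate value arguments. It also yields the matrix update, its Burer--Monteiro version and the rank test of the accelerated algorithm.
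\end{abstract}

\section{Introduction}

Many tasks in data analysis require splitting a matrix $D\in\mathbb{R}^{n_1\times n_2}$, $n_1\ge n_2$, into a low-rank part, a sparse part and noise. Principal component pursuit \cite{CLMW} does this by convex optimization when there is no noise. For noisy data, \cite{ZYW} introduced the square root principal component pursuit model
\begin{equation}\label{prob:srpcp}
\min_{L,S}\ f(L,S):=\|L\|_*+\lambda\|S\|_1+\mu\|L+S-D\|_F,
\end{equation}
whose parameters $\lambda,\mu>0$ can be chosen without knowing the noise level. Later, Deng, Li and Zhang \cite{DLZ} solved \eqref{prob:srpcp} by the alternating minimization (AltMin) scheme
\begin{equation}\label{alg:altmin}
S^{i+1}\in\arg\min_S f(L^i,S),\qquad L^{i+1}\in\arg\min_L f(L,S^{i+1}).
\end{equation}
Both steps have closed forms. These come from Theorem~2 of \cite{DLZ}, the central result of that paper, which solves
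\begin{equation}\label{op:1}
\min_{s\in\mathbb{R}^n}\ h(s):=\|s-a\|_2+\tau\|s\|_1
\end{equation}
for $\tau>0$ and $a_1\ge\dots\ge a_n\ge0$. The solution is $0$ for large $\tau$ and $a$ for small $\tau$. In between, it is obtained by soft thresholding $a$ at one of the candidate levels
\begin{equation}\label{eq:cand}
t_j:=\sqrt{\frac{a_{j+1}^2+\dots+a_n^2}{1/\tau^2-j}},
\end{equation}
namely at $t_k$ for the unique index $k$ with $a_{k+1}\le t_k<a_k$.

Problem \eqref{op:1} has been studied under other names. Its optimal value is a $K$-functional of the couple $(\ell_2,\ell_1)$. Exact formulas for such functionals go back to \cite{NP}, and the optimal decompositions are examined in \cite{CK}. It is also the square-root lasso \cite{BCW} with identity design. In that setting, Theorem~2 of Sardy and Ma \cite{SM}, which predates \cite{DLZ}, already contains the three ranges of $\tau$ and the candidates \eqref{eq:cand}. The papers \cite{DLZ,SM} are the closest to the present one, and our comparison of proofs is with them rather than with the function space arguments of \cite{CK,NP}.

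Both \cite{DLZ} and \cite{SM} work through a subdifferential inclusion in each range, and both specify the threshold implicitly. In \cite{SM}, it is given by a fixed point condition on the number of zero entries. In \cite{DLZ}, existence and uniqueness of $k$ take most of the proof. One evaluates $a_{j+1}-t_j$ at both ends of the index range, locates a sign change, converts an inequality for $t_{k-1}$ into one for $t_k$, and rules out a second sign change by contradiction. The usual alternative for such thresholds is to show that a scalar function is continuous and strictly monotone, find its root by the intermediate value theorem, and then locate the root among the breakpoints; see, e.g., Lemma~3.1 of \cite{AGI}.

In this paper, we avoid all of these steps by writing the threshold down:
\begin{equation}\label{eq:min}
t_*:=\min\{t_j\mid 0\le j\le n,\ j<1/\tau^2\}.
\end{equation}
First, we use \eqref{eq:min} to prove every assertion of Theorem~2 of \cite{DLZ}. Existence and uniqueness of $k$ turn out to be the same inequality, evaluated at two points. Secondly, we show that thresholding at $t_*$ is optimal for every $\tau>0$, so the three ranges need not be distinguished in computations. Thirdly, we deduce the other closed-form results of \cite{DLZ} from the same two lemmas. In particular, the rank test, proved there by a long case analysis, becomes the comparison of one singular value with $t_*$.

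The tools are familiar ones. Lemma~\ref{lem:cert} below is standard weak duality. Formula \eqref{eq:min} is an analogue of the folklore expression $\max_j(b_1+\dots+b_j-1)/j$ for the threshold in the projection of a sorted vector $b$ onto the simplex (see \cite{WC} for that projection). Our contribution is to use this device for \eqref{op:1}, where we have not seen it stated.

The paper is arranged as follows. Section~\ref{subsec:S} contains the complete proof of the main theorem and depends on nothing else. The rest of Section~\ref{sec:altmin} treats the update of $L$ and, for completeness, the convergence of \eqref{alg:altmin}. Section~\ref{sec:bm} deals with the accelerated method, and Section~\ref{sec:conc} concludes.

\medskip
\noindent{\bf Notation}: For a vector $a$, $\|a\|_0$ counts its nonzero entries. The operations ${\rm sign}(a)$, $\min(a,t)$ and $\max(a-t,0)$, with $t$ a scalar, act entrywise, and ${\rm sign}(0)=0$. For a matrix $X$, the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|X\|$, $\|X\|_F$, $\|X\|_*$ and $\|X\|_1$. The vector $\sigma(X)$ lists its singular values in nonincreasing order.

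\section{The alternating minimization method for \eqref{prob:srpcp}}\label{sec:altmin}

\subsection{Explicit formula for the update of $S$}\label{subsec:S}

The first step of \eqref{alg:altmin} is problem \eqref{op:1} with $\tau=\lambda/\mu$, where $a$ lists the entries of $D-L^i$. Both norms in \eqref{op:1} are invariant under signed permutations, and the case $a=0$ is trivial. As in \cite{DLZ}, we therefore assume
\begin{equation}\label{ass:1}
a_1\ge a_2\ge\dots\ge a_n\ge0,\qquad a\ne0.
\end{equation}
We need two lemmas. The first one recognizes optimal solutions.

\begin{lemma}\label{lem:cert}
Let $\|y\|_2\le1$ and $\|y\|_\infty\le\tau$, and suppose that some $s\in\mathbb{R}^n$ satisfies
\begin{equation}\label{eq:cert}
\|a-s\|_2=\langle y,a-s\rangle,\qquad \tau\|s\|_1=\langle y,s\rangle.
\end{equation}
Then $\min h=\langle y,a\rangle$, and the optimal solutions to \eqref{op:1} are exactly the solutions of \eqref{eq:cert}.
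\end{lemma}

\begin{proof}
For every $s$, both relations hold with ``$\ge$'', the first by Cauchy--Schwarz and the second term by term. Their left sides add up to $h(s)$ and their right sides to $\langle y,a\rangle$.
\end{proof}

We call such a vector $y$ a \emph{certificate}. The second lemma finds the threshold. Write
\[
m:=1/\tau^2,\qquad r:=\|a\|_0,\qquad R_j:=\sum_{i>j}a_i^2,\qquad N(t):=\#\{i\mid a_i>t\}.
\]
The candidate $t_j$ is defined for $j\in J:=\{j\in\{0,\dots,n\}\mid j<m\}$. It is the nonnegative solution of $jt^2+R_j=mt^2$.

\begin{lemma}\label{lem:thr}
If $m<r$, then exactly one $k\in J$ satisfies $N(t_k)=k$. For this index, $t_k=t_*>0$.
\end{lemma}

\begin{proof}
Since $m<r$, we have $R_j>0$ whenever $j\le m$, so $t_*>0$. Fix $j\in J$ with $t_j=t_*$. For any $t\ge0$ and $k=N(t)$, a termwise comparison gives
\begin{equation}\label{eq:key}
kt^2+R_k=\sum_{i=1}^n\min(a_i,t)^2\le jt^2+R_j.
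\end{equation}
Take $t=t_j$, so that the right side is $mt^2$. Then $k\le m$, hence $R_k>0$, hence $k<m$, and \eqref{eq:key} says that $t_k\le t_j$. By minimality $t_k=t_j$, and so $N(t_k)=k$.

Conversely, if $k\in J$ and $N(t_k)=k$, take $t=t_k$, so that the left side is $mt^2$. Again \eqref{eq:key} says that $t_k\le t_j$. Thus $t_k=t_*$, which determines $k=N(t_*)$.
\end{proof}

We can now prove the main theorem. It is Theorem~2 of \cite{DLZ}, with the additional conclusion $t_k=t_*$.

\begin{theorem}\label{thm:main}
Under \eqref{ass:1}, the following statements hold.
\begin{itemize}
\item[{\rm (i)}] The vector $0$ solves \eqref{op:1} if and only if $\tau\ge\|a\|_\infty/\|a\|_2$.
\item[{\rm (ii)}] The vector $a$ solves \eqref{op:1} if and only if $0<\tau\le1/\sqrt{\|a\|_0}$.
\item[{\rm (iii)}] Let $1/\sqrt{\|a\|_0}<\tau<\|a\|_\infty/\|a\|_2$ and $\bar k:=\lceil1/\tau^2\rceil-1$. Then $1\le\bar k\le\|a\|_0-1\le n-1$, and exactly one $k\in\{1,\dots,\bar k\}$ satisfies
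\begin{equation}\label{eq:test}
a_{k+1}\le t_k<a_k.
\end{equation}
For this index, $t_k=t_*$, and $\max(a-t_k,0)=[a_1-t_k;\dots;a_k-t_k;0;\dots;0]$ solves \eqref{op:1}.
\end{itemize}
\end{theorem}

\begin{proof}
In the range of (iii), we have $1<m<r$, which gives the bounds on $\bar k$, and $t_0=\tau\|a\|_2<a_1$, which gives $N(t_0)\ne0$. Since \eqref{eq:test} means $N(t_k)=k$, Lemma~\ref{lem:thr} provides the unique index $k$, with $t_k=t_*>0$. The vector $z:=\min(a,t_k)$ satisfies $\|z\|_2^2=kt_k^2+R_k=t_k^2/\tau^2$.

In the ranges of (i), (ii) and (iii), respectively, the pairs
\begin{equation}\label{eq:pairs}
(s,y)=\big(0,\ a/\|a\|_2\big),\qquad \big(a,\ \tau\,{\rm sign}(a)\big),\qquad \big(a-z,\ z/\|z\|_2\big)
\end{equation}
satisfy the hypotheses of Lemma~\ref{lem:cert}. For the first two, \eqref{eq:cert} is evident and the bounds on $y$ are the assumed bounds on $\tau$. For the third, $y$ is the unit vector along $a-s$, and $y_i=\tau z_i/t_k$ lies in $[0,\tau]$ and equals $\tau$ wherever $s_i=\max(a_i-t_k,0)$ is nonzero. This proves (iii) and both ``if'' parts.

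The three ranges cover all $\tau>0$, so a certificate $y$ always exists. If $0$ is optimal, \eqref{eq:cert} forces $y=a/\|a\|_2$, and hence $\|a\|_\infty/\|a\|_2\le\tau$. If $a$ is optimal, \eqref{eq:cert} forces $y_1=\dots=y_r=\tau$, and hence $r\tau^2\le1$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:key} holds for every $j\in\{0,\dots,n\}$, so $\|\min(a,t)\|_2^2=\min_j(jt^2+R_j)$. The inequality $jt^2+R_j\ge mt^2$ is automatic for $j\ge m$, and it means $t\le t_j$ for $j<m$. Therefore, for all $\tau>0$ and $t\ge0$,
\begin{equation}\label{eq:compare}
t\le t_*\iff \|\min(a,t)\|_2^2\ge mt^2.
\end{equation}
\end{remark}

The next proposition merges the three ranges into one formula and describes the whole solution set. It contains Proposition~3 of \cite{DLZ} and is proved in Appendix~\ref{app:all}.

\begin{proposition}\label{prop:all}
Under \eqref{ass:1}, let $\bar s:=\max(a-t_*,0)$.
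\begin{itemize}
\item[{\rm (i)}] If $\tau\ne1/\sqrt r$, then $\bar s$ is the only optimal solution to \eqref{op:1}.
\item[{\rm (ii)}] If $\tau=1/\sqrt r$, then the optimal solutions are exactly the vectors $a-\varepsilon\,{\rm sign}(a)$ with $0\le\varepsilon\le a_r$, and $\bar s$ corresponds to $\varepsilon=a_r$.
\end{itemize}
In particular, $\bar s$ is the entrywise smallest optimal solution for every $\tau>0$.
\end{proposition}

\subsection{Explicit formula for the update of $L$}

With $A=D-S^{i+1}$ and $\rho=1/\mu$, the second step of \eqref{alg:altmin} reads
\begin{equation}\label{op:L}
\min_L\ \|L-A\|_F+\rho\|L\|_*.
\end{equation}
We may assume $A\ne0$. Fix a singular value decomposition (SVD) $A=H\,{\rm Diag}(a)W^T$, where $a=\sigma(A)$ and the matrices $H\in\mathbb{R}^{n_1\times n_2}$ and $W\in\mathbb{R}^{n_2\times n_2}$ have orthonormal columns. A certificate for the vector problem also certifies the matrix problem. This gives Theorem~3 of \cite{DLZ} without the subdifferential of the nuclear norm.

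\begin{theorem}\label{thm:L}
If $d$ solves \eqref{op:1} with $a=\sigma(A)$ and $\tau=\rho$, then $H\,{\rm Diag}(d)W^T$ solves \eqref{op:L}.
\end{theorem}

\begin{proof}
Let $y$ be a certificate and $Y:=H\,{\rm Diag}(y)W^T$, so that $\|Y\|_F\le1$ and $\|Y\|\le\rho$. Expanding any matrix $L$ in its SVD gives $\langle Y,L\rangle\le\|Y\|\|L\|_*$. Hence
\[
\|L-A\|_F+\rho\|L\|_*\ge\langle Y,A-L\rangle+\langle Y,L\rangle=\langle y,a\rangle=h(d),
\]
and $h(d)$ is the objective value at $H\,{\rm Diag}(d)W^T$.
\end{proof}

\subsection{Convergence analysis}

The following result is Theorem~4 of \cite{DLZ}. It does not depend on the closed forms. Its proof in Appendix~\ref{app:conv} is a condensed form of the standard two-block argument of \cite{Tseng}, and we claim no novelty for it.

\begin{theorem}\label{thm:conv}
The iterates of \eqref{alg:altmin} are bounded. Each cluster point $(\overline L,\overline S)$ minimizes $f$ in either block when the other block is fixed. If $\overline L+\overline S\ne D$, then $(\overline L,\overline S)$ solves \eqref{prob:srpcp}.
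\end{theorem}

\section{The accelerated method and the BM-decomposition}\label{sec:bm}

To avoid a full SVD, \cite{DLZ} chooses a rank estimate $p\le n_2$ and replaces \eqref{op:L} by the Burer--Monteiro (BM) problem
\begin{equation}\label{op:UV}
\min_{U\in\mathbb{R}^{n_1\times p},\,V\in\mathbb{R}^{n_2\times p}}\ \|UV^T-A\|_F+\frac\rho2\big(\|U\|_F^2+\|V\|_F^2\big).
\end{equation}
Its vector counterpart is
\begin{equation}\label{op:uv}
\min_{s\in\mathbb{R}^p,\ s\ge0}\ g(s):=\sqrt{\|s-w\|_2^2+c^2}+\rho\|s\|_1,
\end{equation}
with the data
\begin{equation}\label{eq:data}
w=[a_1;\dots;a_p],\qquad c=\sqrt{a_{p+1}^2+\dots+a_{n_2}^2},\qquad a=\sigma(A).
\end{equation}
As in \cite{DLZ}, the two problems are linked by two published inequalities. For matrices $X$ and $A$ of the same size, $\|X-A\|_F\ge\|\sigma(X)-\sigma(A)\|_2$ \cite[Corollary~7.3.5(b)]{HJ}. For matrices $U$ and $V$ with the same number of columns, $\|UV^T\|_*\le\frac12(\|U\|_F^2+\|V\|_F^2)$ \cite{RFP}. We use them only for the next statement, which is Theorem~5 of \cite{DLZ}.

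\begin{proposition}
Let $d$ solve \eqref{op:uv} with the data \eqref{eq:data}, and let $H_p$ and $W_p$ consist of the first $p$ columns of $H$ and $W$. Then $\big(H_p\,{\rm Diag}(d)^{1/2},\,W_p\,{\rm Diag}(d)^{1/2}\big)$ solves \eqref{op:UV}.
\end{proposition}

\begin{proof}
Any product $UV^T$ has rank at most $p$, so $\sigma(UV^T)=[s;0]$ with $s\in\mathbb{R}^p$, $s\ge0$. By the two inequalities, the objective of \eqref{op:UV} is at least $g(s)\ge g(d)$. The stated pair attains $g(d)$.
\end{proof}

We now solve \eqref{op:uv} for any $w\ne0$ with $w_1\ge\dots\ge w_p\ge0$. Theorem~\ref{thm:main} covers $c=0$, since its solutions are nonnegative. For $c>0$, it suffices to add $c^2$ to every tail sum. Accordingly, in the next theorem and its proof, we set
\[
m:=1/\rho^2,\qquad R_j:=c^2+\sum_{i>j}w_i^2,\qquad t_j:=\sqrt{\frac{R_j}{m-j}},\qquad t_*:=\min_{j\in J}t_j,
\]
where $J:=\{j\in\{0,\dots,p\}\mid j<m\}$. The proof is in Appendix~\ref{app:bm}.

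\begin{theorem}\label{thm:bm}
Let $c>0$. Then $d:=\max(w-t_*,0)$ solves \eqref{op:uv} for every $\rho>0$. Moreover, with $\ell:=\|w\|_0$:
\begin{itemize}
\item[{\rm (i)}] if $\rho\ge w_1/\sqrt{\|w\|_2^2+c^2}$, then $d=0$;
\item[{\rm (ii)}] if $\rho\le w_\ell/\sqrt{\ell w_\ell^2+c^2}$, then $d=w-\rho c\,(1-\ell\rho^2)^{-1/2}\,{\rm sign}(w)$;
\item[{\rm (iii)}] otherwise, exactly one $k\in J$ with $1\le k\le\ell-1$ satisfies $w_{k+1}\le t_k<w_k$, and $t_k=t_*$.
\end{itemize}
\end{theorem}

\begin{remark}
Items {\rm (i)--(iii)} give Theorem~6 of \cite{DLZ}. In case {\rm (ii)}, the formula printed there has $p$ in place of $\ell$ and the all-ones vector in place of ${\rm sign}(w)$. The two versions agree when $w_p>0$, which always holds for the data \eqref{eq:data} with $c>0$. When $w_p=0$, the version above is needed to keep $d$ feasible.
\end{remark}

It remains to decide whether the rank estimate $p$ is large enough. The following test is Proposition~8 of \cite{DLZ}. We have cleared its denominator so that it also makes sense for $c=0$; when $c>0$, we have $\|w\|_0=p$.

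\begin{proposition}
Let $1\le p<n_2$, and let $d$ solve \eqref{op:uv} with the data \eqref{eq:data}. Then $[d;0]$ solves \eqref{op:1} with $\tau=\rho$ if and only if $a_{p+1}\le\rho\sqrt{pa_{p+1}^2+c^2}$.
\end{proposition}

\begin{proof}
For $s\ge0$, we have $g(s)=h([s;0])$. So $[d;0]$ is optimal if and only if some nonnegative optimal solution to \eqref{op:1} vanishes beyond position $p$. By Proposition~\ref{prop:all}, this means $a_{p+1}\le t_*$, with $t_*$ as in \eqref{eq:min}. Now apply \eqref{eq:compare} with $t=a_{p+1}$, for which $\|\min(a,t)\|_2^2=pa_{p+1}^2+c^2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The threshold in the AltMin updates for the SRPCP model is the smallest of its candidate values. With this observation, the main theorem of \cite{DLZ} follows from the termwise inequality \eqref{eq:key} and the Cauchy--Schwarz inequality. The same argument gives one formula for all values of the penalty parameter. It also covers the nuclear norm update, its BM version and the rank test.

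\appendix

\section{Proof of Proposition \ref{prop:all}}\label{app:all}

\begin{proof}
We solve \eqref{eq:cert} for a certificate $y$ from \eqref{eq:pairs}. The first equation holds exactly when $s=a$, or when $\|y\|_2=1$ and $a-s=\theta y$ for some $\theta>0$.

If $m>r$, take $y=\tau\,{\rm sign}(a)$. Since $\|y\|_2<1$, the only optimal solution is $a$. Also $t_*=t_r=0$, so $\bar s=a$.

If $m=r$, the same $y$ is a unit vector. The first equation says that $s=a-\varepsilon\,{\rm sign}(a)$ with $\varepsilon\ge0$. The second then says that $s\ge0$, that is, $\varepsilon\le a_r$. Here $t_j^2$ is the mean of $a_{j+1}^2,\dots,a_r^2$, so $t_*=t_{r-1}=a_r$.

If $m<r$, then $\tau$ lies in the range of (i) or (iii) of Theorem~\ref{thm:main}. In the former case $N(t_0)=0$, so Lemma~\ref{lem:thr} gives $t_*=t_0$ and $\bar s=0$. Thus $\bar s$ is optimal in both cases. The corresponding certificate has $y_1\ge\dots\ge y_r>0$, and $ry_r^2\le1<r\tau^2$ shows that $y_r<\tau$. For any optimal $s=a-\theta y$, the second equation now forces $s_r=0$. This determines $\theta=a_r/y_r$, and hence $s$.
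\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\begin{proof}
Put $v_i:=f(L^i,S^i)$ for $i\ge1$. By \eqref{alg:altmin}, for all $L$ and $S$,
\[
v_i\le f(L,S^i),\qquad v_{i+1}\le f(L^i,S^{i+1})\le f(L^i,S).
\]
Taking $S=S^i$ shows that $v_i$ is nonincreasing, with a limit $v\ge0$. The iterates are bounded because $\|L^i\|_*+\lambda\|S^i\|_1\le v_1$. Passing to the limit along a subsequence that converges to $(\overline L,\overline S)$ gives $f(\overline L,\overline S)=v\le\min\{f(L,\overline S),f(\overline L,S)\}$, which is the second claim.

Suppose that $Z:=D-\overline L-\overline S\ne0$. Then $\mu\|\cdot\|_F$ is differentiable at $Z$, with gradient $Y:=\mu Z/\|Z\|_F$. By the convexity of the nuclear norm, as $\theta\downarrow0$,
\[
0\le f\big(\overline L+\theta(L-\overline L),\overline S\big)-v\le\theta\big(\|L\|_*-\|\overline L\|_*-\langle Y,L-\overline L\rangle\big)+o(\theta).
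\]
Hence $\|L\|_*\ge\|\overline L\|_*+\langle Y,L-\overline L\rangle$, and in the same way $\lambda\|S\|_1\ge\lambda\|\overline S\|_1+\langle Y,S-\overline S\rangle$. Adding these to $\mu\|D-L-S\|_F\ge\langle Y,D-L-S\rangle$ yields
\[
f(L,S)\ge\|\overline L\|_*+\lambda\|\overline S\|_1+\langle Y,Z\rangle=f(\overline L,\overline S).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:bm}}\label{app:bm}

\begin{proof}
Let $N(t):=\#\{i\mid w_i>t\}$. The proof of Lemma~\ref{lem:thr} uses only two facts: $R_j>0$ for $j\le m$, and $kt^2+R_k\le jt^2+R_j$ for $k=N(t)$. The first now holds because $c>0$. The second is \eqref{eq:key} for $w$, with $c^2$ added to both sides. So exactly one $k\in J$ satisfies $N(t_k)=k$, and $t_k=t_*>0$. In the same way, \eqref{eq:compare} becomes
\begin{equation}\label{eq:compare2}
t\le t_*\iff \|\min(w,t)\|_2^2+c^2\ge mt^2.
\end{equation}

Let $z:=\min(w,t_*)=w-d$. Then $\|[z;c]\|_2^2=kt_*^2+R_k=t_*^2/\rho^2$ and $\|z\|_\infty\le t_*$. By Cauchy--Schwarz, every $s$ satisfies
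\[
\frac{t_*}{\rho}\,g(s)\ge\big(\langle z,w-s\rangle+c^2\big)+\langle z,s\rangle=\langle z,w\rangle+c^2.
\]
Equality holds at $s=d$, because $w-d=z$ and $z_i=t_*$ wherever $d_i>0$. Thus $d$ is optimal.

In case (i), we have $t_0\ge w_1$, so $k=0$ and $d=0$. In case (ii), the hypothesis reads $c^2\le(m-\ell)w_\ell^2$. Hence $\ell\in J$ and $t_\ell=\rho c\,(1-\ell\rho^2)^{-1/2}\le w_\ell$. Then $\|\min(w,t_\ell)\|_2^2+c^2=\ell t_\ell^2+c^2=mt_\ell^2$, and \eqref{eq:compare2} gives $t_*=t_\ell$. In case (iii), we have $t_0<w_1$, which excludes $k=0$, and $c^2>(m-\ell)w_\ell^2$, which excludes $k=\ell$. Since $k=N(t_*)\le\ell$, it follows that $1\le k\le\ell-1$. For such indices, $N(t_k)=k$ is the stated two-sided inequality.
\end{proof}

\end{document}
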